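# Unsupervised Learning of WCFG as Low-rank Semidefinite Completion, without Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bailly, Carreras, Luque and Quattoni showed that a Hankel matrix obeying the inside-outside constraints comes from a Weighted Context Free Grammar, provided that it has the same rank as one of its sub-blocks. We remove this hypothesis. We give a convex set of matrices, of size polynomial in the sample, whose points of rank at most $n$ are exactly the Gram matrices of grammars with $n$ states. Rank minimization over this set always returns a smallest grammar that fits the data. No constraints on the Hankel matrix alone can achieve this.

## 1 Introduction

A learner of Weighted Context Free Grammars (WCFG) that sees only strings must infer the statistics of constituents that it never observes. It is natural to arrange these statistics in a matrix and look for the completion of least rank. This is justified only if rank measures the size of a grammar.

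For weighted automata, the Hankel rank is the least number of states (Carlyle and Paz, 1971; Fliess, 1974). The same holds for functions on trees (Bozapalidis and Louscou-Bozapalidou, 1983), and Labai and Makowsky (2016) study nested words. When trees are hidden, one can minimize the rank over all tree functions with the given sums over yields. Fijalkow et al. (2020) use this idea for arithmetic circuits. Such matrices have a row for every tree context, so their size is exponential in the length of a single string.

Other work restricts the grammar. Hsu et al. (2012) and Clark and Fijalkow (2020) give consistent estimators for subclasses of probabilistic grammars (PCFG), and Parley et al. (2026) study synthetic grammars of uniform depth.

The closest work is Bailly et al. (2013a). They index a matrix $H$ of polynomial size by substrings and contexts, and impose linear constraints on it. Their Lemma 2 yields a grammar when $H$ is *flat*, that is, when it has the same rank as its block without compositions. Flatness is not a convex condition, and their optimization does not enforce it. They also expected the identifiability results for transducers of Bailly et al. (2013b) to extend to WCFG.

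Our main result, Theorem 1, replaces that lemma by a necessary and sufficient condition that is convex and still has polynomial size. We embed $H$ in a positive semidefinite matrix and add six linear matrix inequalities. Then:

- every feasible matrix of rank $r$ comes from a grammar with $r$ states;
- the least feasible rank equals the least number of states, for every sample;
- the target function and its number of states are identified from a finite basis;
- any feasible matrix can be truncated to a small grammar, with an error bound that involves no inverse singular value.

We also prove that the original program lacks the first two properties. Its optimum can be below 36 on data that require arbitrarily many states.

Several ingredients are classical. The semidefinite embedding of rank and nuclear norm is from Fazel (2002). The link between matrix domination and range inclusion is due to Douglas (1966). Flatness, and the use of positivity to propagate linear dependencies, come from moment problems (Curto and Fialkow, 1996).

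The results are structural, and we report no experiments. We do not give a polynomial-time algorithm for rank minimization, so the question of Bailly et al. (2013a) about a polynomial method with identifiability guarantees is not settled here.

Section 2 defines WCFG. Section 3 recalls the Hankel formulation and shows its limits. Section 4 contains the characterization and its consequences. Proofs are in Appendix A.

**Notation** The alphabet is $\Sigma$, the empty string is $\lambda$, and $\Sigma^+$ is the set of nonempty strings. Matrices are real. We write $M^+$ for the pseudoinverse, $\otimes$ for the Kronecker product, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. The relation $M\preceq N$ means that $N-M$ is positive semidefinite (PSD). For PSD matrices,

$$\exists c>0:\ M\preceq cN\iff \ker N\subseteq\ker M\iff \operatorname{range}M\subseteq\operatorname{range}N. \tag{1}$$

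## 2 Weighted Context Free Grammars

We use the algebraic form of a grammar. A WCFG with $n\ge0$ states is a tuple $G=\langle\alpha_\star,\{\beta_\sigma\},A\rangle$ with $\alpha_\star,\beta_\sigma\in\mathbb R^n$ and $A\in\mathbb R^{n\times n^2}$. We also view $A$ as the trilinear form $A(a,b,b')=a^\top A(b\otimes b')$. A dot in place of an argument denotes the vector obtained by leaving that argument free.

Inside and outside vectors are defined by $\beta(\sigma)=\beta_\sigma$, $\alpha\langle\lambda;\lambda\rangle=\alpha_\star$, and otherwise by

$$\beta(y)=\sum_{\substack{y=y_1y_2\\ y_1,y_2\ne\lambda}}A(\cdot,\beta(y_1),\beta(y_2)), \tag{2}$$

$$\alpha\langle x;z\rangle=\sum_{\substack{x=x_1x_2\\x_2\neq\lambda}}A(\alpha\langle x_1;z\rangle,\beta(x_2),\cdot)+\sum_{\substack{z=z_1z_2\\z_1\neq\lambda}}A(\alpha\langle x;z_2\rangle,\cdot,\beta(z_1)). \tag{3}$$

Later sums over splits have the same ranges. The grammar computes $g_G(y)=\alpha_\star^\top\beta(y)$. Adding states with zero weights does not change $g_G$.

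## 3 Hankel Matrices and Their Rank

### 3.1 Linear Constraints

A *basis* is a pair of finite sets $(\mathcal O,\mathcal I)$ with two properties:

- $\mathcal I\subseteq\Sigma^+$ contains every nonempty substring of its elements.
- $\mathcal O$ is a set of contexts containing $o_\star=\langle\lambda;\lambda\rangle$. If $y\ne\lambda$ and $\langle xy;z\rangle$ or $\langle x;yz\rangle$ is in $\mathcal O$, then $\langle x;z\rangle\in\mathcal O$ and $y\in\mathcal I$.

The *basis of a sample* consists of all $\langle x;z\rangle$ and all $y\neq\lambda$ such that $xyz$ is in the sample.

Let $o\in\mathcal O$ and $y,y'\in\mathcal I$. The *inside indices* are all $y$ and $(y,y')$. The *outside indices* are all $o$, $(o,y,*)$ and $(o,*,y)$. For $o=\langle x;z\rangle$, Bailly et al. write the last two as $\langle x,y;z\rangle$ and $\langle x;y,z\rangle$. A sample of $m$ strings of length at most $L$ has at most $5m^2L^4$ indices.

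A grammar attaches a vector to every index:

$$\begin{gathered}v(y)=\beta(y),\qquad v(o)=\alpha(o),\qquad v(y,y')=A(\cdot,v(y),v(y')),\\ v(o,y,*)=A(v(o),v(y),\cdot),\qquad v(o,*,y)=A(v(o),\cdot,v(y)).\end{gathered}\tag{4}$$

Its Hankel matrix is $H_G(u,u')=v(u)^\top v(u')$, where $u$ is an outside index and $u'$ an inside index. In particular $H_G(o_\star,y)=g_G(y)$.

Every $H=H_G$ satisfies the Hankel, inside and outside constraints:

$$H(o,(y,y'))=H((o,y,*),y')=H((o,*,y'),y), \tag{5}$$

$$H(u,y)=\sum_{y=y_1y_2}H(u,(y_1,y_2))\qquad(|y|\ge2), \tag{6}$$

$$H(\langle x;z\rangle,u)=\sum_{x=x_1x_2}H((\langle x_1;z\rangle,x_2,*),u)+\sum_{z=z_1z_2}H((\langle x;z_2\rangle,*,z_1),u). \tag{7}$$

In (7) we require $\langle x;z\rangle\neq o_\star$.

Let $H_\varepsilon$ be the block on $\mathcal O\times\mathcal I$, and call $H$ *flat* if $\operatorname{rank}H=\operatorname{rank}H_\varepsilon$. Lemma 2 of Bailly et al. (2013a) states that if a flat $H$ satisfies (5)–(7), then some WCFG generates $H_\varepsilon$. Their method minimizes the rank, or the nuclear norm, of $H$ subject to (5)–(7), the observations and a norm bound.

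### 3.2 Hankel Rank Does Not Bound the Number of States

One might hope to avoid flatness by adding constraints on $H$, or by keeping more compositions open. We show that neither suffices.

Elements of $\mathcal I$ and $\mathcal O$ are inside and outside *terms* of order 0. If $\tau,\tau'$ are inside terms and $\omega$ is an outside term, then $(\tau,\tau')$ is an inside term, and $(\omega,\tau,*)$ and $(\omega,*,\tau)$ are outside terms. The order of a new term is one plus the sum of the orders of its parts.

Formulas (4) extend to terms. Let $H^{(t)}_G(\omega,\tau)=v(\omega)^\top v(\tau)$ for terms of order at most $t$. Thus $H^{(1)}_G=H_G$.

**Proposition 1.** *Let $|\Sigma|=q\ge2$ and $k,t\ge1$, and put $m=q^k$ and $L=3(k+t)$. There are a sample of $m$ strings of length $L$ and a PCFG $G$ such that:*

1. *on the basis of the sample, $\operatorname{rank}H^{(t)}_G<4L$;*
2. *if a WCFG with $n$ states agrees with $g_G$ on the sample, then*
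$$n^3+(q+1)n\ \ge\ \frac{m}{\log_2(2mL+1)}.$$

The proof is in Section A.1.

For $t=1$ and $k=2$, the rank is below 36 while $n\ge q^{2/3-o(1)}$. For $q=2$ and $k=t=L/6$, the rank is below $4L$ while $n\ge2^{L/18-o(L)}$.

The low-rank matrix comes from an actual PCFG, so every constraint that is valid for Hankel matrices of grammars accepts it. A norm bound can also be met, by scaling $\alpha_\star$ and the observations.

An online note by Fijalkow, which we cite from memory, shows that $\operatorname{rank}H_\varepsilon$ can be smaller than the number of non-terminals. Proposition 1 concerns the whole matrix that is optimized, and its extensions.

## 4 Unsupervised Learning without Flatness

We now keep the inner products between all the vectors in (4), including pairs of inside vectors and pairs of outside vectors. We first describe the resulting matrices and then optimize over them.

### 4.1 Characterization of a WCFG Gram Matrix

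The *Gram matrix* of $G$ is $\Gamma_G(u,u')=v(u)^\top v(u')$, where $u$ and $u'$ range over all indices. Its off-diagonal block is $H_G$.

Let $\Gamma$ be any symmetric matrix on these indices. Write $P$ and $Q$ for its diagonal blocks on $\mathcal O$ and $\mathcal I$. Write $M_0$, $M_1$ and $M_2$ for its diagonal blocks on the indices $(y,y')$, $(o,y,*)$ and $(o,*,y)$, respectively. Thus $M_0$ is indexed by $\mathcal I\times\mathcal I$, and $M_1,M_2$ are indexed by $\mathcal O\times\mathcal I$.

For $c>0$, let $\mathcal K_c$ be the set of PSD matrices $\Gamma$ that satisfy:

- Linear constraints: (5)–(7) with $\Gamma$ in place of $H$, where $u$ ranges over all indices.
- Domination constraints:

$$\begin{aligned}M_0&\preceq c\,Q\otimes \mathrm{Id}, & M_0&\preceq c\,\mathrm{Id}\otimes Q,\\ M_j&\preceq c\,P\otimes \mathrm{Id}, & M_j&\preceq c\,\mathrm{Id}\otimes Q\qquad(j=1,2).\end{aligned}\tag{8}$$

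Each $\mathcal K_c$ is a closed convex cone. Their union $\mathcal K$ is also described by linear matrix inequalities. To obtain them, replace each $M\preceq cN$ in (8) by

$$\begin{pmatrix}N&M\\M&\gamma\,\mathrm{Id}\end{pmatrix}\succeq0,$$

with one extra variable $\gamma\ge1$. By Schur complements this says $M^2\preceq\gamma N$. By (1), it holds for some $\gamma$ exactly when $M\preceq cN$ holds for some $c$.

**Theorem 1.** *Fix any basis.*

*(a) If $\Gamma\in\mathcal K$ has rank $r$, then $\Gamma=\Gamma_G$ for a WCFG $G$ with $r$ states. This grammar is obtained from a factorization of $\Gamma$ by pseudoinverses and matrix products.*

*(b) If $G$ has $n$ states, then $\operatorname{rank}\Gamma_G\le n$, and $\Gamma_G\in\mathcal K_c$ whenever $c\ge\|A\|_F^2\max(\|P\|,\|Q\|)$.*

The proof is in Section A.2. The role of (8) is to make compositions inherit every linear dependency among their parts. Flatness is one way to ensure this, so the earlier lemma is a special case.

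**Corollary 1.** *If $H$ is flat and satisfies (5)–(7), then $H=H_G$ for a WCFG $G$ with $\operatorname{rank}H$ states.*

The proof is in Section A.3.

### 4.2 Rank Optimization

Let $d\in\mathbb R^{\mathcal I}$ be the observed values, and put $h_\Gamma(y)=\Gamma(o_\star,y)$. Consider

$$\text{minimize }\operatorname{rank}\Gamma\quad\text{subject to}\quad\Gamma\in\mathcal K,\quad\|h_\Gamma-d\|_2\le\mu. \tag{9}$$

The two parts of Theorem 1 give the following at once.

**Corollary 2.** *The optimum of (9) is the least number of states of a WCFG $G$ with $\|g_G|_{\mathcal I}-d\|_2\le\mu$. Every optimal solution yields such a grammar. The same holds if the observation constraint is replaced by any condition on the Hankel block.*

The last sentence covers missing values and partially bracketed data.

When only string values matter, one row per substring is enough. For a PSD matrix $Q$ indexed by $\mathcal I$, let $Q^{1/2}$ be its PSD square root and define

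$$T(Q)(y,y')=\sum_{y=y_1y_2}\ \sum_{y'=y_1'y_2'}Q^{1/2}(y_1,y_1')\,Q^{1/2}(y_2,y_2').$$

Let $D$ be the diagonal matrix with ones at the single letters and zeros elsewhere.

**Theorem 2.** *The least number of states of a WCFG that takes the values $d$ on $\mathcal I$ is the least rank of a symmetric matrix $Q$ such that*

$$dd^\top\ \preceq\ Q\ \preceq\ c\,\big(D+T(Q)\big)\quad\text{for some }c>0. \tag{10}$$

*The matrices satisfying (10) form a convex set.*

The proof is in Section A.4.

The next result gives identifiability in the weak sense, that is, of the function on strings and of its number of states. It requires no genericity or full-rank assumption.

**Corollary 3.** *For every $\Sigma$ and $n\ge1$ there is an $L$ with the following property. Let $g$ be computed by a WCFG $G$ with $n$ states and by none with fewer. Suppose that $\mathcal I$ contains all nonempty strings of length at most $L$.*

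*(a) If $d=g|_{\mathcal I}$ and $\mu=0$, then the optimum of (9) is $n$, and every optimal solution yields a grammar that computes $g$ on all of $\Sigma^+$.*

*(b) Restrict (9) to $\Gamma\in\mathcal K_c$ with $\operatorname{tr}\Gamma\le\nu$, where $c$ and $\nu$ are large enough to admit $\Gamma_G$. There is a $\mu_0>0$ such that the optimum is $n$ whenever $\|d-g|_{\mathcal I}\|_2\le\mu\le\mu_0$.*

The proof is in Section A.5. It uses Hilbert's basis theorem in the manner of Albert and Lawrence (1985), and gives no explicit value of $L$.

### 4.3 Convex Relaxation

Replacing rank by trace gives a semidefinite program of polynomial size:

$$\text{minimize }\tfrac12\operatorname{tr}\Gamma\quad\text{subject to}\quad\Gamma\in\mathcal K_c,\quad\|h_\Gamma-d\|_2\le\mu. \tag{11}$$

Without (8), this is the nuclear norm program of Bailly et al. (2013a), apart from their norm bound (Section A.3). With (8), every feasible point is a grammar. That grammar may have many states, but it can be truncated.

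**Theorem 3.** *Let $c\ge1$ and $\Gamma\in\mathcal K_c$. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $Q$, followed by zeros. For every $s$, projection onto leading singular vectors gives a WCFG $G_s$ with at most $s$ states such that, for every length $\ell$,*

$$\Big(\sum_{y\in\mathcal I,\ |y|=\ell}\big(g_{G_s}(y)-h_\Gamma(y)\big)^2\Big)^{1/2}\le(16\sqrt c)^{\ell-1}\sqrt{\Gamma(o_\star,o_\star)\,\rho_{s+1}}\le(16\sqrt c)^{\ell-1}\frac{\operatorname{tr}\Gamma}{2\sqrt{s+1}}.$$

The proof is in Section A.6.

Suppose that a grammar $G$ fits the data and that $c$ is as in Theorem 1(b). Then an optimum of (11) has trace at most $\operatorname{tr}\Gamma_G$, so the last bound holds with $\operatorname{tr}\Gamma_G$ in it. No gap in the spectrum is needed. The factor is exponential in $\ell$, so the bound is useful for short strings.

Rabusseau et al. (2016) bound the error of singular value truncation for a given weighted tree automaton. Here the object being truncated is found from string values alone.

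## 5 Conclusions

The rank of the inside-outside Hankel matrix does not bound the size of a grammar, even when many compositions are kept open. The rank of a Gram matrix under domination constraints measures that size exactly. This gives a formulation of WCFG induction with polynomial size, a convex feasible set and no flatness assumption.

We have not bounded the length in Corollary 3, nor determined when the relaxation (11) attains the minimum rank.

## A Proofs

### A.1 Proof of Proposition 1

**The grammar.** Fix a letter $0\in\Sigma$. The sample consists of the strings $w_e=(0^te)^3$ for $e\in\Sigma^k$.

Take any $\varphi:\Sigma^k\to\{0,1\}$, and apply it to longer strings by reading their last $k$ letters. Split each $w\in\Sigma^L$ into thirds $w^{(1)}w^{(2)}w^{(3)}$ of length $t+k$, and put

$$p(w)=\frac{1+\operatorname{maj}\big(\varphi(w^{(1)}),\varphi(w^{(2)}),\varphi(w^{(3)})\big)}{Z}.$$

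Here maj is the majority of three bits, and $Z$ makes $p$ a distribution on $\Sigma^L$.

Fix one binary tree with $L$ leaves. Its top has the form $((w^{(1)}w^{(2)})\,w^{(3)})$, and each third is right-branching. We identify its $2L-1$ nodes with their spans.

The grammar $G$ has a state $(w,J)$ for each $w\in\Sigma^L$ and each node $J$. If $J$ has children $J',J''$, this state rewrites with probability 1 to $(w,J')(w,J'')$. If $J$ is a leaf, it rewrites to the letter of $w$ at $J$. The state $(w,\text{root})$ has initial probability $p(w)$. Thus each $w$ has a single derivation, which has the fixed shape and weight $p(w)$.

**The rank.** Inserting a term $\tau$ into a term $\omega$ gives a string $\omega[\tau]$ with marked spans. These are the spans of all inside subterms and the successive holes of $\omega$. Expanding (2)–(4) shows that $H_G^{(t)}(\omega,\tau)$ is the total weight of the derivations of $\omega[\tau]$ in which every marked span is a constituent.

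Consider a nonzero row $\omega$. Only strings of length $L$ have nonzero weight, so $\omega$ determines the span $J$ of its hole, and $J$ is a node. The entries of this row are

$$H_G^{(t)}(\omega,\tau)=\chi_J(\tau)\,p(\omega[\tau]).$$

Here $\chi_J(\tau)=1$ if $\tau$ has the length of $J$ and its marked spans are nodes when it is placed at $J$. Otherwise $\chi_J(\tau)$ and the entry are zero.

We show that the rows with a given $J$ have rank at most 2.

1. If $J$ is the root, the only row is $o_\star$.
2. If $J$ covers the first two thirds, the row depends on $\omega$ only through $\varphi(w^{(3)})$.
3. Suppose that $J$ lies in a third, at depth less than $t$ below the top node of that third. Then $J$ is either one of its first $t$ letters or a suffix containing its last $k$ letters. In both cases $p(\omega[\tau])$ depends on $\tau$ through at most one bit.
4. Suppose that $J$ lies in a third at depth at least $t$. The term $\omega$ is built from some $o\in\mathcal O$ by at most $t$ attachments, and each attachment moves the hole from a node to one of its children. Hence the hole of $o$ lies within the same third. The other two thirds are then supplied by $o$. Since $o$ is a context of some $w_e$, both equal $0^te$. The majority is therefore $\varphi(e)$ for every $\tau$, and all these rows are multiples of $\chi_J$.

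Summing over the nodes gives rank at most $2(2L-1)<4L$, for every $\varphi$.

**The number of states.** We use the following bound of Rónyai et al. (2001). For $m$ polynomials of degree at most $\Delta$ in $N$ variables over a field, the set of polynomials that vanish at a point takes at most $\binom{m\Delta+N}{N}$ values as the point varies.

Choose $\varphi$ to maximize the least number of states needed to agree with $p$ on the sample, and call this number $n$. After padding and scaling the initial vector, every function $e\mapsto1+\varphi'(e)$ with $\varphi':\Sigma^k\to\{0,1\}$ equals $e\mapsto g_{G'}(w_e)$ for some $G'$ with $n$ states.

The $m$ expressions $g_{G'}(w_e)-1$ are polynomials of degree at most $2L$ in the $N=n^3+(q+1)n$ parameters of $G'$. They attain all $2^m$ vanishing patterns. Hence

$$2^m\le\binom{2mL+N}{N}\le(2mL+1)^N.\qquad\square$$

### A.2 Proof of Theorem 1

Given vectors $v(u)$, let $U$, $B$, $C_0$, $C_1$ and $C_2$ be the matrices with columns $v(o)$, $v(y)$, $v(y,y')$, $v(o,y,*)$ and $v(o,*,y)$, respectively. The blocks of their Gram matrix are $P=U^\top U$, $Q=B^\top B$ and $M_j=C_j^\top C_j$.

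**Part (b).** The matrix $\Gamma_G$ is PSD of rank at most $n$. The three entries in (5) all equal $A(v(o),v(y),v(y'))$. Constraints (6) and (7) follow from (2) and (3).

Since $C_0=A(B\otimes B)$, we have $M_0\preceq\|A\|_F^2\,Q\otimes Q$. For $j=1,2$ we have $C_j=A_j(U\otimes B)$, where $A_j$ is a rearrangement of the entries of $A$. Hence $M_j\preceq\|A\|_F^2\,P\otimes Q$.

Now (8) follows from $P\preceq\|P\|\,\mathrm{Id}$ and $Q\preceq\|Q\|\,\mathrm{Id}$.

**Part (a).** Write $\Gamma=V^\top V$, where $V$ has $r$ linearly independent rows. Let $v(u)\in\mathbb R^r$ be the columns of $V$. Since $V^\top$ is injective, (6) and (7) give

$$v(y)=\sum_{y=y_1y_2}v(y_1,y_2),\qquad v\langle x;z\rangle=\sum_{x=x_1x_2}v(\langle x_1;z\rangle,x_2,*)+\sum_{z=z_1z_2}v(\langle x;z_2\rangle,*,z_1) \tag{12}$$

for $|y|\ge2$ and $\langle x;z\rangle\ne o_\star$.

*Step 1: compositions are bilinear.* Suppose that $B\xi=0$. For every $\eta$, (8) gives

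$$\|C_0(\xi\otimes\eta)\|^2\le c\,\|B\xi\|^2\|\eta\|^2=0.$$

As $\mathrm{Id}-B^+B$ projects onto $\ker B$, we get $C_0=C_0(B^+B\otimes\mathrm{Id})$. Applying the same argument to each inequality in (8) gives

$$C_0=C_0(B^+B\otimes B^+B),\qquad C_j=C_j(U^+U\otimes B^+B)\quad(j=1,2). \tag{13}$$

Define three trilinear forms on $\mathbb R^r$:

$$\begin{aligned}F_0(a,b,b')&=a^\top C_0(B^+b\otimes B^+b'),\\ F_1(a,b,b')&=b'^\top C_1(U^+a\otimes B^+b),\\ F_2(a,b,b')&=b^\top C_2(U^+a\otimes B^+b').\end{aligned}$$

By (13),

$$\begin{gathered}F_0(\cdot,v(y),v(y'))=v(y,y'),\\ F_1(v(o),v(y),\cdot)=v(o,y,*),\qquad F_2(v(o),\cdot,v(y))=v(o,*,y).\end{gathered}\tag{14}$$

*Step 2: the three forms have a common extension.* Let $\pi_O=UU^+$ and $\pi_I=BB^+$ be the projections onto $W_O=\operatorname{range}U$ and $W_I=\operatorname{range}B$. Since $U^+\pi_O=U^+$ and $B^+\pi_I=B^+$,

$$\begin{aligned}F_0(a,b,b')&=F_0(a,\pi_Ib,\pi_Ib'),\\ F_1(a,b,b')&=F_1(\pi_Oa,\pi_Ib,b'),\\ F_2(a,b,b')&=F_2(\pi_Oa,b,\pi_Ib').\end{aligned}\tag{15}$$

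By (5) and (14), the three forms agree on every triple $(v(o),v(y),v(y'))$. They therefore agree on $W_O\times W_I\times W_I$. Let $F_*(a,b,b')$ be their common value at $(\pi_Oa,\pi_Ib,\pi_Ib')$, and set

$$A=F_0+F_1+F_2-2F_*.$$

Equation (15) gives three facts:

- If $b,b'\in W_I$, then $F_1=F_2=F_*$ at $(a,b,b')$ for every $a$, so $A=F_0$ there.
- If $a\in W_O$ and $b\in W_I$, then $F_0=F_2=F_*$ for every $b'$, so $A=F_1$ there.
- If $a\in W_O$ and $b'\in W_I$, then $F_0=F_1=F_*$ for every $b$, so $A=F_2$ there.

Thus all three identities in (14) hold for the single form $A$.

*Step 3: the grammar.* Let $G$ have operator $A$ and initial vector $v(o_\star)$. Put $\beta_\sigma=v(\sigma)$ for $\sigma\in\mathcal I$, and $\beta_\sigma=0$ for other letters.

By (12), (14) and the closure properties of the basis, induction on $|y|$ gives $\beta(y)=v(y)$ on $\mathcal I$. Induction on $|x|+|z|$ then gives $\alpha\langle x;z\rangle=v\langle x;z\rangle$ on $\mathcal O$. By (14), the remaining vectors in (4) are also the corresponding columns of $V$. Hence $\Gamma_G=V^\top V=\Gamma$. $\square$

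### A.3 Proof of Corollary 1

Let $H$ satisfy (5)–(7) and have rank $r$. Its singular value decomposition gives $H=X^\top Y$, where $X$ and $Y$ have $r$ independent rows and $\|X\|_F^2=\|Y\|_F^2$ is the nuclear norm of $H$. Let $\Gamma$ be the Gram matrix of the columns of $X$ and $Y$. Since $X^\top$ and $Y^\top$ are injective, (6) and (7) imply (12). So $\Gamma$ satisfies the linear constraints of $\mathcal K$.

This $\Gamma$ has rank $r$, and its trace is twice the nuclear norm of $H$. No PSD matrix with off-diagonal block $H$ has smaller rank or trace (Fazel, 2002). This justifies the comparison made after (11).

Now suppose that $H$ is flat. Since $H_\varepsilon=U^\top B$ has rank $r$, both $U^\top$ and $B^\top$ are injective.

Let $f(o,y,y')$ be the common value in (5). Its three expressions show that contracting $f$ gives zero in each of these cases: with a vector of $\ker U$ in the first index, or with a vector of $\ker B$ in the second or third.

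The matrices $U^\top C_0$, $B^\top C_1$ and $B^\top C_2$ are rearrangements of $f$. By injectivity, $C_0(\xi\otimes\eta)=0$ if $B\xi=0$ or $B\eta=0$. Likewise, for $j=1,2$, we have $C_j(\xi\otimes\eta)=0$ if $U\xi=0$ or $B\eta=0$.

By (1), constraints (8) hold for some $c$. Theorem 1(a) completes the proof. $\square$

### A.4 Proof of Theorem 2

Define $S:\mathbb R^{\mathcal I\times\mathcal I}\to\mathbb R^{\mathcal I}$ by $(Sf)(y)=\sum_{y=y_1y_2}f(y_1,y_2)$. Then

$$T(Q)=S(Q^{1/2}\otimes Q^{1/2})S^\top.$$

Let $Q=B^\top B$, where $B$ has $n$ rows. The matrices $Q$, $Q^{1/2}$ and $B^\top$ have the same range. Ranges of PSD matrices add under sums, so

$$\operatorname{range}(D+T(Q))=\operatorname{range}D+\operatorname{range}\big(S(B\otimes B)^\top\big).$$

By (1), the second inequality in (10) holds for some $c$ exactly when

$$B=B_0D+A(B\otimes B)S^\top$$

for some matrices $B_0$ and $A$. This equation leaves the columns at single letters free, and it is recursion (2) at all other columns. It therefore says that the columns of $B$ are the inside vectors of a grammar with $n$ states.

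Suppose that $Q$ satisfies (10), and take $n=\operatorname{rank}Q$. The first inequality gives $d\in\operatorname{range}B^\top$. Thus $d=B^\top\alpha_\star$ for some $\alpha_\star$, and the grammar with this initial vector takes the values $d$.

Conversely, suppose that a grammar with $n$ states takes the values $d$. Replacing it by $\langle\alpha_\star/\kappa,\{\kappa\beta_\sigma\},A/\kappa\rangle$ multiplies every inside vector by $\kappa$ and preserves the function. So we may assume $\|\alpha_\star\|\le1$. Let $B$ be its matrix of inside vectors. Then $dd^\top=B^\top\alpha_\star\alpha_\star^\top B\preceq B^\top B$. Hence $Q=B^\top B$ satisfies (10) and has rank at most $n$.

Finally, $(X,Y)\mapsto X^{1/2}\otimes Y^{1/2}$ is jointly concave on PSD matrices for the order $\preceq$ (Ando, 1979). So $T$ is concave, and (10) defines a convex set for each fixed $c$. These sets increase with $c$, so their union is convex. $\square$

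### A.5 Proof of Corollary 3

Treat the parameters of two grammars $G',G''$ with $n$ states as variables. By Hilbert's basis theorem, the ideal generated by all the polynomials $g_{G'}(y)-g_{G''}(y)$ is generated by those with $|y|\le L$, for some $L$. Hence two grammars with at most $n$ states that agree up to length $L$ agree everywhere.

(a) The matrix $\Gamma_G$ is feasible, so the optimum $r$ is at most $n$. By Theorem 1, an optimal solution gives a grammar with $r$ states that agrees with $g$ up to length $L$. This grammar computes $g$, so $r=n$.

(b) Again $\Gamma_G$ is feasible. The set of $\Gamma\in\mathcal K_c$ with $\operatorname{tr}\Gamma\le\nu$ and $\operatorname{rank}\Gamma\le n-1$ is compact. By (a), the continuous function $\|h_\Gamma-g|_{\mathcal I}\|_2$ has no zero on this set. Choose $\mu_0>0$ so that its minimum exceeds $2\mu_0$. Every feasible $\Gamma$ has $\|h_\Gamma-g|_{\mathcal I}\|_2\le2\mu\le2\mu_0$, and hence has rank at least $n$. $\square$

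### A.6 Proof of Theorem 3

We use the notation of Section A.2, and put $A_0=C_0(B^+\otimes B^+)$. By (13), $A_0(B\otimes B)=C_0$.

By (8),

$$(B^+\otimes\mathrm{Id})^\top M_0(B^+\otimes\mathrm{Id})\preceq c\,(BB^+)\otimes\mathrm{Id}.$$

Thus $\|C_0(B^+\otimes\mathrm{Id})\|\le\sqrt c$, and in the same way $\|C_0(\mathrm{Id}\otimes B^+)\|\le\sqrt c$. For all matrices $X,Y$ with $r$ rows, this gives

$$\|A_0(X\otimes Y)\|\le\sqrt c\,\min\big(\|X\|\,\|B^+Y\|,\ \|B^+X\|\,\|Y\|\big). \tag{16}$$

Let $\Pi$ project onto the left singular vectors of $B$ whose singular values exceed $\sqrt{\rho_{s+1}}$. Its rank is at most $s$. Take $\delta>\sqrt{\rho_{s+1}}$ no larger than any retained singular value. Then

$$\|(\mathrm{Id}-\Pi)B\|\le\delta,\qquad\|B^+\Pi\|\le1/\delta,\qquad\|B^+\Pi B\|\le1.$$

Define $G_s$ on the space $\operatorname{range}\Pi$. Its initial vector is $\Pi v(o_\star)$ and its operator is the restriction of $\Pi A_0$. Its terminal vectors are $\Pi v(\sigma)$ for $\sigma\in\mathcal I$, and zero otherwise.

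Let $B_\ell$ consist of the columns of $B$ at strings of length $\ell$. Let $\hat B_\ell$ consist of the corresponding inside vectors of $G_s$. Put

$$E_\ell=B_\ell-\hat B_\ell,\qquad\epsilon_\ell=\|E_\ell\|/\delta.$$

Then $\epsilon_1\le1$. Since $\hat B_j=\Pi B_j-\Pi E_j$, we also have

$$\|B^+B_j\|\le1,\qquad\|B^+\hat B_j\|\le1+\epsilon_j. \tag{17}$$

For $1\le j<\ell$, let $S_{j\ell}$ be the 0/1 matrix whose column $y$ selects the pair $(y_1,y_2)$ with $y=y_1y_2$ and $|y_1|=j$. Distinct strings select distinct pairs, so $\|S_{j\ell}\|\le1$. For $\ell\ge2$, equations (12) and (2) give

$$B_\ell=\sum_{j=1}^{\ell-1}A_0(B_j\otimes B_{\ell-j})S_{j\ell},\qquad\hat B_\ell=\Pi\sum_{j=1}^{\ell-1}A_0(\hat B_j\otimes\hat B_{\ell-j})S_{j\ell}.$$

Subtracting,

$$E_\ell=(\mathrm{Id}-\Pi)B_\ell+\Pi\sum_{j=1}^{\ell-1}A_0\big(E_j\otimes B_{\ell-j}+\hat B_j\otimes E_{\ell-j}\big)S_{j\ell}.$$

By (16) and (17),

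$$\epsilon_\ell\le1+\sqrt c\sum_{j=1}^{\ell-1}\big(\epsilon_j+(1+\epsilon_j)\epsilon_{\ell-j}\big).$$

Define $\kappa_1=1$ and $\kappa_\ell=4\sqrt c\sum_{j=1}^{\ell-1}\kappa_j\kappa_{\ell-j}$. Since $c\ge1$ and every $\kappa_j\ge1$, induction gives $\epsilon_\ell\le\kappa_\ell$. This is the Catalan recurrence, so

$$\kappa_\ell=(4\sqrt c)^{\ell-1}\,\mathrm{Cat}_{\ell-1}\le(16\sqrt c)^{\ell-1}.$$

On strings of length $\ell$, the vector $h_\Gamma-g_{G_s}$ equals $E_\ell^\top v(o_\star)$. Its norm is at most $\delta\kappa_\ell\sqrt{\Gamma(o_\star,o_\star)}$. Letting $\delta$ decrease to $\sqrt{\rho_{s+1}}$ proves the first inequality.

The second follows from $\rho_{s+1}\le\operatorname{tr}Q/(s+1)$ and

$$2\sqrt{\Gamma(o_\star,o_\star)\operatorname{tr}Q}\le\Gamma(o_\star,o_\star)+\operatorname{tr}Q\le\operatorname{tr}\Gamma.\qquad\square$$
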